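\documentclass{article}
\usepackage{amsmath,amssymb,url}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\x{{\bf x}}
\def\p{{\bf p}}
\def\q{{\bf q}}
\def\w{{\bf w}}
\def\f{{\bf f}}
\def\subst{{\rm Subst}}

\title{Prediction of Locally Stationary Data:\\
the Regret Bound from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The algorithm {\bf GMPP} of V'yugin and Trunov, which aggregates a growing
pool of experts, is considered. A short proof of its regret bound with respect
to composite experts is given. After multiplication by the step number, the
weight update becomes a recursion with an explicit solution. The normalization
of the weights then says that certain positive terms add up to $t$, and the
bound follows because none of them exceeds $t$. The resulting estimate is the
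original one with three nonnegative terms removed.
\end{abstract}

\section{Introduction}

Suppose that a time series of signals and responses is produced by a source
that occasionally changes its mode of operation. Nothing is known about the
modes or the times of change. One way to forecast such a series is to fit a new
model (an expert) to the recent data at every step, and to let Predictor combine
all the models fitted so far. Predictor is then compared with a composite
expert, which cuts the time scale into $k+1$ segments and follows one expert on
each of them.

For this problem \citet{VT2023} proposed the algorithm {\bf GMPP}. It combines
the Aggregating Algorithm (\citealt{Vov1990,Vov1998}) with the Fixed Share
update of \citet{HeW98} at the rate $\alpha_t=\frac{1}{t+1}$. Their main result
(Theorem~4 of their paper) bounds the regret over $T$ steps by a quantity of
order $(k+1)\ln T$. Related algorithms for growing pools were studied by
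\citet{Sha2011} and \citet{MoM2017}.

Bounds of this kind have been proved in several ways. V'yugin and Trunov follow
\citet{BoW2002} and telescope relative entropies, with different inequalities
at the steps where the composite expert switches and where it stays (see also
\citealt{CGLS2012} and \citealt{Zha2026}). Another method puts a Markov prior on
sequences of experts, proves that the algorithm computes the corresponding
mixture, and estimates the prior probability of one sequence
(\citealt{Vov1999}, \citealt{KdR2013}, \citealt{MoM2017}). The shortest method
known to us goes back to \citet{HeW98} and follows the weight of one expert
through one segment (see also \citealt[Section~10.3]{Haz2019} and
\citealt[Appendix~A]{Liu2026}). It splits the update into two inequalities, one
for entering the segment and one for staying in it, and then evaluates the
product of the factors lost along the way.

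The work closest to ours is that of \citet{AKCV2016} on the regret over a time
interval, a notion due to \citet{HaS2009}. They show that Fixed Share is
equivalent to aggregating copies of the experts that wake up at different
times. For a finite pool they find its exact worst-case interval regret, and
they derive tracking bounds from it. The terms of our identity correspond to
their copies, and neither the interval bound nor its summation over segments is
new. The recursion that we solve is also classical: it defines the
change-point statistic of \citet{Shi1963} and \citet{Rob1966} (see
\citealt{SRR2022} for a modern account).

The contribution of this note is a more direct proof. We observe that at the
rate $\frac{1}{t+1}$ the rescaled weights of {\bf GMPP} satisfy the
Shiryaev--Roberts recursion exactly, so the regret bound can be read off from
the fact that the weights sum to one. No relative entropy, auxiliary pool of
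experts, distinction between switching and staying, or product of switching
rates is needed. The proof uses only the definitions.

\section{Preliminaries}

\subsection{Experts and composite experts}

The experts are numbered $i=1,2,\dots$. At step $t$ each expert makes a forecast
$f_{i,t}$, Predictor makes a forecast $\gamma_t$, and the response $y_t$ is
announced. For a loss function $\lambda$ with values in $[0,\infty)$, write
$$
l_{i,t}=\lambda(f_{i,t},y_t),\qquad h_t=\lambda(\gamma_t,y_t),\qquad
H_T=\sum_{t=1}^T h_t .
$$
A composite expert $E$ with $k+1$ elementary experts is given by arbitrary
indices $i_0,\dots,i_k$ and steps $1=t_0<t_1<\dots<t_{k+1}=T+1$. Its loss is
$$
L_T(E)=\sum_{j=0}^k\ \sum_{t_j\le t<t_{j+1}} l_{i_j,t}.
$$

\subsection{Fixed Share update}

Fix $\eta>0$ and numbers $\pi_i>0$ with $\sum_i\pi_i=1$. The choice made in
\citet{VT2023} is\footnote{Here $c>1$, because the first term of the series
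already exceeds $1$.}
\begin{equation}\label{prior}
\pi_i=\frac{1}{c(i+1)\ln^2(i+1)},\qquad
c=\sum_{i\ge1}\frac{1}{(i+1)\ln^2(i+1)}.
\end{equation}
The weights start from $w_{i,1}=\tilde w_{i,0}=\pi_i$. The mixloss at step $t$
and the cumulative mixloss are
$$
m_t=-\frac1\eta\ln\sum_{i\ge1}w_{i,t}e^{-\eta l_{i,t}},\qquad
M_T=\sum_{t=1}^T m_t .
$$
After step $t$ the following two updates are made.

\medskip
\noindent{\bf Loss Update}
\begin{equation}\label{loss-update}
\tilde w_{i,t}=\frac{w_{i,t}e^{-\eta l_{i,t}}}{\sum_{j}w_{j,t}e^{-\eta l_{j,t}}}
=w_{i,t}\,e^{\eta(m_t-l_{i,t})}.
\end{equation}
{\bf Mixing Update}, with $\alpha_t=\frac1{t+1}$
\begin{equation}\label{mixing-update}
w_{i,t+1}=\alpha_t\pi_i+(1-\alpha_t)\tilde w_{i,t}
=\frac{\pi_i+t\,\tilde w_{i,t}}{t+1}.
\end{equation}
Each of them produces positive weights that sum to one.

\subsection{Aggregating Algorithm}

As in \citet{VT2023}, the loss function is assumed to be $\eta$-mixable. Thus we
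are given a rule $\gamma=\subst(\f,\p)$ which, for forecasts
$\f=(f_1,\dots,f_n)$ and a probability vector $\p=(p_1,\dots,p_n)$, satisfies
\begin{equation}\label{mixable}
\sum_{i=1}^n p_i\,e^{-\eta\lambda(f_i,y)}\le e^{-\eta\lambda(\gamma,y)}
\quad\mbox{for every response } y.
\end{equation}
For $n=1$ the rule is taken to return $f_1$.

The main example is $\lambda(\gamma,y)=(\gamma-y)^2$ with $y\in[a,b]$ and
$\eta\le 2/(b-a)^2$. In this case (\ref{mixable}) holds for
$$
\subst(\f,\p)=\frac{a+b}{2}+\frac{1}{2\eta(b-a)}
\ln\frac{\sum_i p_ie^{-\eta(b-f_i)^2}}{\sum_i p_ie^{-\eta(a-f_i)^2}}
$$
(see \citealt{Vov2001}). This is the rule used by V'yugin and Trunov, and for
$n=1$ it does return $f_1$.

\section{Tracking composite experts with {\bf GMPP}}

Expert $i$ is a function $f_i(\cdot)$ of the signal, constructed at step $i$ by
any method. Before step $i$ it is deemed to repeat Predictor's forecast. This
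device is due to \citet{ChV2009}. The algorithm of \citet{VT2023} is as
follows.\footnote{Their Mixing Update is printed with $\tilde w_{i,1}$ in place
of $\pi_i$. These numbers are equal: $\gamma_1=f_{1,1}$, so all losses at step
$1$ coincide and the first Loss Update changes nothing.}

\medskip
\noindent{\bf Algorithm GMPP}
{\small
\medskip\hrule\medskip

\noindent Put $w_{i,1}=\pi_i$ for all $i$.

\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
\item Construct the expert $f_t(\cdot)$, read the signal $\x_t$, and compute
$f_{i,t}=f_i(\x_t)$ for $i\le t$.
\item With $P_t=\sum_{i\le t}w_{i,t}$, output
$\gamma_t=\subst\bigl((f_{i,t})_{i\le t},\,(w_{i,t}/P_t)_{i\le t}\bigr)$.
\item Read $y_t$ and compute the losses, taking $l_{i,t}=h_t$ for $i>t$.
\item Apply the updates (\ref{loss-update}) and (\ref{mixing-update}).
\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\medskip
}

The idea of the proof is to regard $t\,w_{i,t}$ as the capital of expert $i$.
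The Mixing Update deposits one new unit of capital, of which expert $i$ gets
$\pi_i$. The Loss Update moves capital between the experts and preserves the
total. So the total at step $t$ is $t$, and no single deposit can have grown to
more than that.

\begin{theorem}\label{main}
For any initial weights $\pi_i$, any $T\ge1$, and any composite expert $E$ with
$k+1$ elementary experts,
\begin{equation}\label{general}
H_T\le M_T\le L_T(E)+\frac1\eta\sum_{j=0}^k\ln\frac{t_{j+1}-1}{\pi_{i_j}}.
\end{equation}
For the initial weights (\ref{prior}) and $T\ge2$,
\begin{equation}\label{explicit}
M_T\le L_T(E)+\frac{k+1}{\eta}\bigl(\ln(T+1)+2\ln\ln(T+1)+\ln c+\ln T\bigr).
\end{equation}
\end{theorem}

\emph{Proof.} By (\ref{mixable}), the experts $i\le t$ contribute at most
$P_te^{-\eta h_t}$ to the sum
$e^{-\eta m_t}=\sum_i w_{i,t}e^{-\eta l_{i,t}}$. The others contribute
$(1-P_t)e^{-\eta h_t}$. Hence $h_t\le m_t$ and $H_T\le M_T$.

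Put $R_i(s,t)=\sum_{u=s}^t(m_u-l_{i,u})$. By (\ref{loss-update}) and
(\ref{mixing-update}), for all $t\ge1$,
\begin{equation}\label{recursion}
t\,\tilde w_{i,t}=\bigl(\pi_i+(t-1)\tilde w_{i,t-1}\bigr)e^{\eta(m_t-l_{i,t})}
=\sum_{s=1}^t\pi_i\,e^{\eta R_i(s,t)},
\end{equation}
where the second equality comes from iterating the first. Summing over $i$
gives the identity
\begin{equation}\label{identity}
\sum_{i\ge1}\sum_{s=1}^t\pi_i\,e^{\eta R_i(s,t)}=t.
\end{equation}
No term exceeds $t$, so $R_i(s,t)\le\frac1\eta\ln\frac{t}{\pi_i}$. Adding this
over the segments of $E$ proves (\ref{general}).

For the weights (\ref{prior}), the bracket in (\ref{explicit}) equals
$\ln\frac{T}{\pi_T}$. It therefore suffices to check that
$\pi_Te^{\eta R_i(s,t)}\le T$ for all $i$ and all $s\le t\le T$. For $i\le T$
this holds because $\pi_i\ge\pi_T$. The experts $i>T$ all have the same value of
$R_i(s,t)$, so we keep their terms in (\ref{identity}) together and use
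$$
\sum_{i>T}\pi_i\ge\frac1c\int_{T+2}^\infty\frac{dx}{x\ln^2x}
=\frac{1}{c\ln(T+2)}\ge\frac{1}{c(T+1)}\ge\pi_T .\qquad\Box
$$

The last display is needed only if $E$ uses experts that have not been
constructed by step $T$. The original proof assumes $i_j\le T$.

We now state the theorem of V'yugin and Trunov in its original form. In their
notation $\q_{t_j}$ is the unit vector of the expert followed at step $t_j$ and
$D$ is the relative entropy, so that
$D(\q_{t_j}\|\tilde\w_0)=\ln(1/\pi_{i_j})$. Their bound contains $\ln(T-k-1)$
and is therefore defined for $T\ge k+2$.

\begin{corollary}\label{original}
{\rm(\citealt[Theorem~4]{VT2023})} Let the initial weights be (\ref{prior}). For
every composite expert $E$ with $k+1$ elementary experts and every $T\ge k+2$,
\begin{align}
H_T\le M_T\le{}& L_T(E)+\sum_{j=1}^kD(\q_{t_j}\|\tilde\w_0)
+\frac{k+1}{\eta}\ln c+\frac1\eta\ln(T-k-1)\nonumber\\
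&+\frac{k+1}{\eta}\bigl(\ln(T+1)+2\ln\ln(T+1)+\ln c+\ln T\bigr).
\label{original-bound}
\end{align}
If $k$ is fixed, or more generally $k=o(T/\ln T)$, then
\begin{equation}\label{limit}
\limsup_{T\to\infty}\frac{H_T-L_T(E)}{T}\le0,\qquad
\lim_{T\to\infty}\frac{H_T-\min_{E'}L_T(E')}{T}=0.
\end{equation}
Here $E$ may depend on $T$, and $E'$ ranges over all composite experts with
$k+1$ elementary experts.
\end{corollary}

\emph{Proof.} The right-hand side of (\ref{original-bound}) is that of
(\ref{explicit}) plus three nonnegative terms. By (\ref{explicit}),
$H_T-L_T(E)$ is at most a quantity $o(T)$ that does not depend on $E$. Finally,
$\min_{E'}L_T(E')\le H_T$, since a composite expert with all $i_j>T$ has loss
$H_T$. $\Box$

\medskip
In \citet{VT2023} the first relation in (\ref{limit}) is printed with an
equality sign. For an arbitrary $E$ it has to be read as an inequality. Indeed,
take the square loss on $[0,1]$ with $y_t=0$, $f_1\equiv1$, and $f_i\equiv0$ for
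$i\ge2$. Comparison with expert $2$ in (\ref{general}) gives $H_T=O(\ln T)$.
Hence $(H_T-L_T(E))/T\to-1$ if $E$ always follows expert $1$.

Convex combinations of experts are covered by the same identity. For a finitely
supported probability vector $\q$, concavity of the logarithm and
(\ref{identity}) give
$$
\eta\sum_iq_iR_i(s,t)-D(\q\|\tilde\w_0)
=\sum_{i:\,q_i>0}q_i\ln\frac{\pi_ie^{\eta R_i(s,t)}}{q_i}\le\ln t .
$$
So (\ref{general}) remains true if the loss of expert $i_j$ is replaced by the
$\q$-average of the experts' losses and $\ln(1/\pi_{i_j})$ by
$D(\q\|\tilde\w_0)$, with a separate $\q$ for each segment.

\section{Conclusion}

The regret bound for {\bf GMPP} has been obtained, in a sharper form, from the
identity (\ref{identity}), which is the equation $\sum_i\tilde w_{i,t}=1$ with
the weights written out. The entropy inequalities and the three sums of the
original analysis are replaced by the one line (\ref{recursion}).

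The saving over the Herbster--Warmuth method is smaller, since that method is
already short. It reaches the same interval bound from the two inequalities
$w_{i,s}\ge\alpha_{s-1}\pi_i$ (with $\alpha_0=1$) and
$w_{i,u+1}\ge(1-\alpha_u)\tilde w_{i,u}$, a telescoping of the weights, and a
second telescoping for $\alpha_{s-1}\prod_{u=s}^{t-1}(1-\alpha_u)$. Here one
exact recursion is iterated once, and it serves all segments ending at $t$
simultaneously. This simplification relies on the rate
$\alpha_t=\frac1{t+1}$ assumed in the theorem. For other rates the deposits
have unequal sizes, and products of the rates reappear.

\end{document}
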